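\documentclass[10pt,nofootinbib,onecolumn,amsfonts,amssymb,amsmath,aps,pra]{revtex4-2}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\ketbra}[2]{|{#1}\rangle\langle{#2}|}
\newcommand{\norm}[1]{\left\|{#1}\right\|}

\begin{document}
\title{A Dimension-Free Bound on the Price of Device Heterogeneity\\ in Quantum Federated Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The clients of a quantum federation run on different noisy devices, whereas most error bounds of quantum information theory are proved for identical ones.
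We give one operator inequality that carries such bounds from the second setting to the first.
Let $K$ independent devices be used once each, in a uniformly random order that the protocol does not see.
If every device is at most $R$ times the average device in the completely positive order, we prove that the shuffled federation is at most $O_R(K^{(R-1)/2})$ times $K$ copies of the average device in the same order.
The failure probability of every protocol, including adaptive and entangled ones, therefore grows by at most this factor.
The factor depends neither on the Hilbert-space dimension nor on how many of the devices are distinct, and its exponent is optimal for every integer $R$.
If instead the average device has Kraus rank at most $D\le K$, we obtain an explicit factor of order $K^{(D-1)/2}$, which is within $e^{D/2}$ of the optimum when $D$ divides $K$.
If, under either hypothesis, every device also contains a fixed fraction of the average device, the factor is bounded independently of $K$.
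We apply these results to minimax error exponents, to error correction with qubit-dependent noise, and to coherently miscalibrated variational circuits.
\end{abstract}

\maketitle

\section{Introduction}
Federated learning lets many parties contribute to one computation while their data stay where they were collected~\cite{McMahan17}.
In quantum federated learning (QFL) the parties hold quantum processors~\cite{Chen21}, and no two of these are alike.
They differ in their error rates, and they also differ coherently, each in a direction of its own.
The same is true of the nodes of a sensor network and of the physical qubits of a memory.

Recent QFL work treats this \emph{device heterogeneity} by designing aggregation rules, for example from calibration metadata~\cite{ElMaouaki26} or from zero-noise extrapolation~\cite{Ngo26}.
Emori, Uchihara and Tokunaga~\cite{Emori26} weight the clients by their Bures--Uhlmann geometry.
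They prove a variance-dominance proposition, point out that it concerns no other figure of merit, and name error correction and coherent errors as directions for further work.
This suggests a question that precedes the choice of a rule.
By how much can heterogeneity degrade an \emph{arbitrary} protocol, in an \emph{arbitrary} figure of merit, compared with a homogeneous federation running on the average device?

Several partial answers are known.
Hoeffding~\cite{Hoeffding56} showed that a sum of heterogeneous Bernoulli trials is at least as concentrated as the binomial with the same mean.
If the $K$ devices come in $L$ types, then the method of types bounds the degradation after a random permutation by $(K+1)^L$, as in the robustification technique for arbitrarily varying quantum channels~\cite{Ahlswede13}.
That bound says nothing when all devices differ.
De Finetti reductions and theorems in operator order~\cite{Christandl09,Duan16,Lancien17,Ye26} apply to general symmetric states or channels, but they produce a \emph{mixture} of tensor powers, with constants that depend on the dimension.
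For classical distributions, Han and Niles-Weed~\cite{Han24} proved dimension-free bounds on the $\chi^2$ divergence between a randomly permuted product and the tensor power of its average.
For non-identical quantum sources, state certification~\cite{DePalma25} and single-copy tomography~\cite{Zambrano26} have been analyzed directly.
De Palma \emph{et al.}~\cite{DePalma25} remark that they know no general result concentrating the de Finetti measure at the average state, and that such a result might depend poorly on the dimension.

We show that the shuffled federation is dominated, as an operator, by a \emph{single} tensor power, that of the average device, and we determine the worst-case growth of the factor.
For commuting devices this is a statement about permanents, and the optimal factor follows from Br\'egman's inequality~\cite{Bregman73}.
For noncommuting devices the extremal test can be entangled across all clients, and the argument through permanents does not apply.
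Our proof removes one client at a time, in the spirit of Gurvits's proof of the van der Waerden bound~\cite{Gurvits08}.
It then averages a logarithm over a random order, as Radhakrishnan did in his proof of Br\'egman's inequality~\cite{Radhakrishnan97}.
The step that removes the dimension is a random operator-valued regularizer, for which only the expectation has to be paid.

\paragraph{Contributions.}
(i) We identify the worst-case degradation over all adaptive protocols with the best constant $C_*$ in an operator inequality (Proposition~\ref{prop:price}).
(ii) We prove $C_*=O_R(K^{(R-1)/2})$ in every dimension when each device is at most $R$ times the average, with an exponent that is optimal for integer $R$ (Theorem~\ref{thm:main}).
To our knowledge, no polynomial bound independent of both the dimension and the number of device types was known for noncommuting devices.
(iii) For Kraus rank $D$ dividing $K$, we determine the largest possible $C_*$ up to a factor $e^{D/2}$.
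(iv) We prove a bound without any dependence on $K$ when the devices share a fixed fraction of their average, a condition that the server can enforce (Theorem~\ref{thm:const}).
(v) We derive consequences for minimax error exponents, for quantum codes, and for noisy variational circuits.

\section{Preliminaries}

\subsection{Quantum federations and protocols}
All Hilbert spaces have finite, arbitrary dimension, and logarithms are natural.
A \emph{federation} is a list of quantum channels $\cN_1,\dots,\cN_K$ with a common input space and a common output space.
The channel $\cN_k$ describes one call to client $k$, and different calls act independently.
In QFL its input holds the broadcast parameters, and it draws a private sample, runs the noisy circuit, and returns a quantum state or a measurement record.
A source of states is a channel with trivial input.
A client with a budget of $M_k$ shots is listed $M_k$ times, and $K$ then counts calls.

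Let $J_k\ge0$ be the Choi operator of $\cN_k$.
The \emph{average device} and its Choi operator are
\begin{equation}
\bar\cN=\frac1K\sum_k\cN_k,\qquad \bar J=\frac1K\sum_kJ_k .
\end{equation}
The operator order on Choi operators is the completely positive order on maps.

A \emph{protocol} makes $K$ calls and returns a classical outcome $y$.
Between calls it may apply any quantum operation to its memory and to the previous outputs.
Parallel calls on entangled inputs are a special case.
We use the following standard fact~\cite{Gutoski07,Chiribella09}.
For each event $\mathcal Y$ of a protocol there is an operator $T_{\mathcal Y}\ge0$, independent of the devices, such that
\begin{equation}
\Pr[y\in\mathcal Y]=\Tr\big[T_{\mathcal Y}\,(J_{k_1}\otimes\dots\otimes J_{k_K})\big]
\label{eq:tester}
\end{equation}
when the $i$th call is answered by device $k_i$.

\subsection{The price of heterogeneity}
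For operators $B_1,\dots,B_K$ on one space, write
\begin{equation}
\Sym(B_1,\dots,B_K)=\frac1{K!}\sum_{\pi\in S_K}B_{\pi(1)}\otimes\dots\otimes B_{\pi(K)} .
\end{equation}
The \emph{price of heterogeneity} $C_*$ of a federation is the least $C$ such that
\begin{equation}
\Sym(J_1,\dots,J_K)\le C\,\bar J^{\otimes K}.
\label{eq:price}
\end{equation}
Expanding $\bar J^{\otimes K}$ and keeping the terms with distinct indices gives the general bound $C_*\le K^K/K!$, which is exponential in $K$.

Every $J_k$ is supported on the support of $\bar J$.
On that space we set
\begin{equation}
A_k=\bar J^{-1/2}J_k\bar J^{-1/2},\qquad\text{so that}\qquad
A_k\ge0,\quad \sum_kA_k=K\openone,\quad C_*=\norm{\Sym(A_1,\dots,A_K)}.
\label{eq:A}
\end{equation}

\subsection{Heterogeneity index}
Let $R_k=\norm{A_k}$.
This is the least number with $J_k\le R_k\bar J$, that is, the exponential of the max-relative entropy~\cite{Datta09} of client $k$ with respect to the average.
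The \emph{heterogeneity index} is $\bar R=K^{-1}\sum_kR_k$.
From \eqref{eq:A} and $\norm{A_k}\le\Tr A_k$,
\begin{equation}
R_k\le K,\qquad 1\le\bar R\le\min\big\{\max_kR_k,\ \rank\bar J\big\}.
\label{eq:index}
\end{equation}
The number $\rank\bar J$ is the Kraus rank of the average device.

\section{Proposed method of shuffled federation}
\label{sec:method}

\subsection{Protocol}
Take any protocol designed for $K$ identical devices.
In its \emph{shuffled} version the server draws a uniformly random permutation $\pi$, routes the $i$th call to client $\pi(i)$, and makes no other use of $\pi$.
No calibration data are needed.
A protocol that calls the clients in parallel and treats them symmetrically, such as a round of uniform federated averaging, is unchanged by the shuffle.
We write $\Ex_{\rm Shuf}$ for expectations in the shuffled protocol, and $\Ex_{\rm Hom}$ for expectations when every call is answered by $\bar\cN$.

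\begin{proposition}[Operational meaning of the price]
\label{prop:price}
For every protocol and every loss $\mathcal L(y)\ge0$,
\begin{equation}
\Ex_{\rm Shuf}[\mathcal L]\le C_*\,\Ex_{\rm Hom}[\mathcal L],
\label{eq:transfer}
\end{equation}
and $C_*$ is the least constant with this property.
\end{proposition}

\begin{proof}
By \eqref{eq:tester}, the two probabilities of an event are $\Tr[T_{\mathcal Y}\Sym(J_1,\dots,J_K)]$ and $\Tr[T_{\mathcal Y}\bar J^{\otimes K}]$.
Thus \eqref{eq:price} gives \eqref{eq:transfer} for indicators, and hence for all nonnegative losses.
Conversely, feeding half of a maximally entangled state into each call prepares the two operators in \eqref{eq:price}, up to a common normalization.
Applying \eqref{eq:transfer} with a constant $C$ to every rank-one test on these states gives \eqref{eq:price}.
\end{proof}

We also consider shuffling with \emph{$\delta$-resampling}, in which each call is independently redirected, with probability $\delta$, to a uniformly random client.
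This replaces $J_k$ by $(1-\delta)J_k+\delta\bar J$ and leaves the average device unchanged.
It requires that a client can be called more than once.

\subsection{Elimination of one client at a time}
For $0<\ell\le1$ define
\begin{equation}
g(\ell)=\max_{n\ge1}\,n\ell(1-\ell)^{n-1},\qquad h(\ell)=1+\log g(\ell),
\label{eq:g}
\end{equation}
where $n$ is an integer and $0^0=1$.
The probability that exactly one of several independent events occurs is $\sum_ix_i\prod_{j\ne i}(1-x_j)$.
This is affine in each $x_i$, so its maximum over $x_i\in[0,\ell]$ is attained when every $x_i$ is $0$ or $\ell$.
Therefore $g(\ell)$ is the largest such probability over any number of events.
In particular $g$ is nondecreasing and $h\le1$.

\begin{proposition}[Client elimination]
\label{prop:elim}
Let $Z,E_1,\dots,E_K\ge0$ and $B_t=Z+E_1+\dots+E_t$.
If $E_t\le\ell_tB_t$ with $0<\ell_t\le1$ for every $t$, then
\begin{equation}
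K!\,\Sym(E_1,\dots,E_K)\le\Big(\prod_{t=1}^Kg(\ell_t)\Big)B_K^{\otimes K}.
\label{eq:elim}
\end{equation}
\end{proposition}

\begin{proof}
Put $P_t=t!\Sym(E_1,\dots,E_t)$ and $G_t=\prod_{s\le t}g(\ell_s)$, with $P_0=G_0=1$.
We show $P_t\le G_tB_t^{\otimes t}$ by induction.
Grouping permutations by the position of $E_t$ writes $P_t$ as a sum over $i$ of $E_t$ in slot $i$ tensored with $P_{t-1}$ in the other slots.
Since $B_{t-1}=B_t-E_t$, the induction hypothesis gives
\begin{equation}
P_t\le G_{t-1}\,(B_t^{1/2})^{\otimes t}\Big[\sum_{i=1}^tF^{(i)}\prod_{j\ne i}\big(\openone-F^{(j)}\big)\Big](B_t^{1/2})^{\otimes t}.
\end{equation}
Here $F=B_t^{-1/2}E_tB_t^{-1/2}$ on the support of $B_t$, and $F^{(i)}$ denotes $F$ acting in slot $i$.
The operators $F^{(i)}$ commute and have spectrum in $[0,\ell_t]$.
Each eigenvalue of the bracket therefore has the form $\sum_ix_i\prod_{j\ne i}(1-x_j)$ with $x_i\in[0,\ell_t]$, and is at most $g(\ell_t)$.
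\end{proof}

The left side of \eqref{eq:elim} depends neither on the order of the clients nor on $Z$, and both may be chosen to our advantage.
Appendix~\ref{app:h} shows that $h(\ell)=\ell/2+O(\ell^2)$.
This coefficient $1/2$ produces the optimal exponent.

\subsection{Exactly solvable case of distinguishable device types}
\label{sec:exact}
Throughout, let
\begin{equation}
\gamma_K=\frac{K^Ke^{-K}}{K!},\qquad \frac1{e\sqrt K}\le\gamma_K\le\frac1{\sqrt{2\pi K}} ,
\end{equation}
where the inequalities are Stirling's bounds.
Let $K=mr$, and let $r$ clients prepare each of $m$ orthogonal pure states.
Then every $R_k$ equals $m$, and $\rank\bar J=m$.
The shuffled state is uniform on the $K!/(r!)^m$ balanced strings, while the homogeneous state gives each string probability $m^{-K}$.
Hence
\begin{equation}
C_*=\frac{m^K(r!)^m}{K!}=\gamma_K\Big(\frac{r!\,e^r}{r^r}\Big)^m\ge\gamma_K\Big(\frac{2\pi K}{m}\Big)^{m/2}.
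\label{eq:exact}
\end{equation}
For fixed $m$ the price grows as $K^{(m-1)/2}$.
For $m=K$ it equals $K^K/K!$, so a polynomial bound requires some hypothesis.

\section{Dominance analysis}
\label{sec:analysis}
We consider three hypotheses.
They are used separately, and each statement names the one it needs.

\begin{assumption}
\textup{(A1) (bounded heterogeneity)} $J_k\le R\bar J$ for every $k$, where $1\le R\le K$.
\textup{(A2) (bounded Kraus rank)} $\rank\bar J\le D$, where $D\le K$.
\textup{(A3) (common component)} $J_k\ge\delta\bar J$ for every $k$, where $0<\delta<1$.
\end{assumption}

\noindent\emph{Scope of the assumptions.}
(A1) says that no outcome of a single call is more than $R$ times as likely on one client as on a randomly chosen client.
It places no restriction on the number of qubits, and it is preserved when all devices are inserted into the same larger circuit.
(A2) suits small devices.
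For $K\ge4$ it holds with $D=2$ for all qubit states and with $D=4$ for all qubit channels.
(A3) says that every client behaves as the average device with probability $\delta$.
Section~\ref{sec:circuits} verifies (A1) and (A3) for a family of variational circuits of arbitrary size.
None of the hypotheses requires the devices to commute or to belong to a small number of types.

\begin{theorem}[Operator dominance of the average device]
\label{thm:main}
There is an absolute constant $c$ such that the following hold in every dimension.

\noindent\textup{(a)} Under \textup{(A1)},
\begin{equation}
C_*\le\gamma_K\Big(\frac{cK}{R}\Big)^{R/2}.
\label{eq:mainR}
\end{equation}
\textup{(b)} Under \textup{(A2)},
\begin{equation}
C_*\le\gamma_K\Big(\frac{2\pi eK}{D}\Big)^{D/2}.
\label{eq:mainD}
\end{equation}
\textup{(c)} For every integer $m$ dividing $K$, some federation satisfies \textup{(A1)} with $R=m$ and \textup{(A2)} with $D=m$, and has $C_*\ge\gamma_K(2\pi K/m)^{m/2}$.
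\end{theorem}

Part (c) is Eq.~\eqref{eq:exact}, and parts (a) and (b) are proved in Appendix~\ref{app:main}.
For integer $R$, any number of distinct noncommuting devices satisfying (A1) thus costs at most a factor $e^{O(R)}$ more than $R$ perfectly distinguishable types.

For (b) we apply Proposition~\ref{prop:elim} with $Z=0$ and a greedy order.
For (a) we want $\ell_t\approx R/t$, so the sum of the first $t$ operators $A_k$ should be at least about $t\openone$.
In high dimension no order need achieve this, because every small set of clients may miss some direction.
We take a random order and let $Z$ fill the missing directions.
The norm of $Z$ can be large for every order, but the norm of its expectation is bounded.
After taking a logarithm of \eqref{eq:elim}, only this expectation enters.

The constant $c$ produced by the proof is large, and we have not optimized it.
The next theorem, proved by a different argument in Appendix~\ref{app:const}, has explicit constants and involves only the mean index $\bar R$.
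It also shows how to remove the growth with $K$.

\begin{theorem}[Explicit and $K$-independent dominance]
\label{thm:const}
Every federation satisfies $C_*\le\bar R\,(eK)^{\bar R-1}$.
For every $\delta\in(0,1]$ it also satisfies
\begin{equation}
\Sym\big((1-\delta)J_1+\delta\bar J,\dots,(1-\delta)J_K+\delta\bar J\big)\le\bar R\,\delta^{-(\bar R-1)}\,\bar J^{\otimes K}.
\label{eq:resample}
\end{equation}
Under \textup{(A3)},
\begin{equation}
C_*\le(1+s)\,\delta^{-s},\qquad s=\frac{\bar R-1}{1-\delta}.
\label{eq:common}
\end{equation}
\end{theorem}

Equation~\eqref{eq:resample} is the price under $\delta$-resampling.
By \eqref{eq:index}, $\bar R$ may be replaced by $R$ under (A1) and by $D$ under (A2).
All three factors equal $1$ for identical devices.

\section{Applications}

\subsection{Identical devices are nearly the worst case}
Let $\mathcal C$ be a convex set of channels, and let $D$ be the product of their input and output dimensions.
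A \emph{task} is a loss $\mathcal L(y,\cN)\ge0$, such as the indicator that an estimate of a parameter of $\cN$ misses by more than a given tolerance.
Let $e_{\rm Hom}(K)$ be the minimax expected loss for $K$ uses of one unknown $\cN\in\mathcal C$.
Let $e_{\rm Het}(K)$ be the minimax expectation of $\mathcal L(y,\bar\cN)$ for one use each of unknown $\cN_1,\dots,\cN_K\in\mathcal C$.
In both cases the infimum runs over all randomized adaptive protocols.

\begin{corollary}
\label{cor:minimax}
For every task and every $K\ge D$,
\begin{equation}
e_{\rm Hom}(K)\le e_{\rm Het}(K)\le\gamma_K\,(2\pi eK/D)^{D/2}\,e_{\rm Hom}(K).
\end{equation}
\end{corollary}

\begin{proof}
Identical devices are a special case, which gives the first inequality.
For the second, shuffle any homogeneous protocol and use $\bar\cN\in\mathcal C$, Proposition~\ref{prop:price} and Eq.~\eqref{eq:mainD}.
\end{proof}

For fixed $D$ the two problems therefore have the same error exponent, even for tasks whose exponent is unknown.
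They also have the same rate on every moderate-deviation scale on which $-\log e_{\rm Hom}(K)$ grows faster than $\log K$.

\subsection{Error correction with qubit-dependent noise}
Fix an ideal encoder into $K\ge4$ qubits and an ideal decoder.
Let $\varepsilon(\cN_1,\dots,\cN_K)$ be the logical entanglement infidelity when qubit $k$ undergoes $\cN_k$.

\begin{corollary}
\label{cor:qec}
For all single-qubit channels $\cN_1,\dots,\cN_K$,
\begin{equation}
\frac1{K!}\sum_\pi\varepsilon\big(\cN_{\pi(1)},\dots,\cN_{\pi(K)}\big)\le7.3\,K^{3/2}\,\varepsilon\big(\bar\cN,\dots,\bar\cN\big).
\end{equation}
\end{corollary}

\begin{proof}
The infidelity is the probability of an event in a protocol.
Use \eqref{eq:mainD} with $D=4$ and $(\pi e/2)^2/\sqrt{2\pi}<7.3$.
\end{proof}

A code family whose error is $o(K^{-3/2})$ under the average noise thus has vanishing error under a random assignment of code positions to physical qubits.
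The individual channels may be coherent or nonunital, some may be far above threshold, and the decoder needs to know none of them.

\subsection{Noisy variational circuits}
\label{sec:circuits}
In the exactly solvable noise model of Ref.~\cite{Emori26}, all clients run a common $n$-qubit circuit, and client $k$ has global depolarizing rate $p_k$.
Then $J_k$ is the image of the two-level state $\mathrm{diag}(1-p_k,p_k)$ under one completely positive map.
Such a map, applied in every slot, preserves \eqref{eq:price}.
Equation~\eqref{eq:mainD} with $D=2$ therefore gives $C_*\le e\sqrt{\pi K/2}$ for all $n$, all rates and all $K\ge2$.

The numerical study of Ref.~\cite{Emori26} adds coherent miscalibrations in client-specific directions.
Such devices need not commute, and their average can have very large Kraus rank.
The dimension-free bounds cover them when the gates also dephase.

\begin{corollary}
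\label{cor:miscal}
Consider a circuit of Pauli rotations $e^{-\mathrm i\theta_jP_j/2}$, each followed by the channel $\rho\mapsto(1-p)\rho+pP_j\rho P_j$ with $0<p\le1/2$, and interleaved with arbitrary channels common to all clients.
Suppose that client $k$ applies $\bm\theta+\bm\alpha_k$ when $\bm\theta$ is requested, where $\norm{\bm\alpha_k}_1\le a$ and $a>0$.
Then \textup{(A3)} holds with $\delta=1/\Gamma$, every $R_k$ is at most $\Gamma$, and
\begin{equation}
C_*\le(1+\Gamma)\,\Gamma^{\Gamma},\qquad \Gamma=e^{a/\sqrt p},
\end{equation}
for any number of clients, qubits and gates.
\end{corollary}

The proof is in Appendix~\ref{app:miscal}.

\section{Conclusion and outlook}
After a random permutation, a federation of independent quantum devices is dominated by copies of its average device.
The factor is polynomial in the number of calls under bounded heterogeneity or bounded Kraus rank, and it is bounded when the devices also share a common component.
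Because the statement is an operator inequality, it applies to every nonnegative loss and to every adaptive protocol.

The benchmark is the average device, so the results leave room for calibration-aware rules such as that of Ref.~\cite{Emori26} to do better.
They are most useful for protocols with small failure probability, and they become uninformative when the heterogeneity index is comparable to $K$, as Sec.~\ref{sec:exact} shows they must.
The optimality in Theorem~\ref{thm:main}(c) refers to the worst protocol and event, and a particular task may lose less.

Two questions remain open.
We do not know the optimal exponent for noninteger $R$, nor whether the price stays bounded for every fixed $R<2$.
For commuting devices and integer $r=K/R$, Br\'egman's inequality gives $C_*\le\gamma_K(r!\,e^r/r^r)^R$.
Theorem~\ref{thm:main} establishes this for noncommuting devices up to $e^{O(R)}$, and we have not determined whether that factor can be removed.

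\appendix

\section{Estimates for the function $h$}
\label{app:h}
We prove
\begin{align}
&\frac\ell2\le h(\ell)\quad(0<\ell\le1),\qquad h(\ell)\le\frac\ell2+O(\ell^2)\quad(\ell\to0),
\label{eq:h1}\\
&\Phi(x)\coloneqq\int_0^xh\big(\min\{1,1/u\}\big)\,\mathrm du\le\tfrac12\log(2\pi ex)\quad(x\ge1).
\label{eq:h2}
\end{align}
For $\ell<1$ put $y=-\log(1-\ell)$.
Then $n\ell(1-\ell)^{n-1}=(e^y-1)\,ne^{-ny}\le(e^y-1)/(ey)$.
Hence $h(\ell)\le\log[(e^y-1)/y]=\ell/2+O(\ell^2)$.

Comparing consecutive terms in \eqref{eq:g} shows that the maximum is attained at $n$ when $1/(n+1)\le\ell\le1/n$.
Thus $h$ is concave on each of these intervals.
At their endpoints, $h(1)=1$, and for $n\ge2$,
\begin{equation}
h(1/n)=1+(n-1)\log(1-1/n)=\sum_{i\ge1}\frac{n^{-i}}{i(i+1)}\ge\frac1{2n}.
\end{equation}
Concavity gives $h(\ell)\ge\ell/2$ everywhere, which completes \eqref{eq:h1}.

For $u\in[n,n+1]$ we have $g(1/u)=n(u-1)^{n-1}/u^n$.
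With $I_n=\int_n^{n+1}\log u\,\mathrm du$, this gives
\begin{equation}
\int_n^{n+1}h(1/u)\,\mathrm du=1+\log n+(n-1)I_{n-1}-nI_n .
\end{equation}
The sum over $n$ telescopes, and $\Phi(1)=1$, so $\Phi(m+1)=m+1+\log m!-mI_m$.
Since $mI_m=m\log m+\frac12+o(1)$, Stirling's formula yields $\Phi(m+1)=\frac12\log(2\pi em)+o(1)$.
By the lower bound in \eqref{eq:h1}, the function $\Phi(x)-\frac12\log(2\pi ex)$ is nondecreasing for $x\ge1$.
Its limit is zero, which proves \eqref{eq:h2}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
We use the operators $A_k$ of \eqref{eq:A}.
Step 1 proves (b), and Steps 2--5 prove (a).

\paragraph{Step 1 (bounded rank).}
We choose the order of the clients from last to first.
Suppose that a set $U$ of $t$ clients remains, and let $B=\sum_{k\in U}A_k$.
With the inverse taken on the support, $\sum_{k\in U}\Tr(B^{-1}A_k)=\rank B\le D$.
Some $k\in U$ therefore has $\norm{B^{-1/2}A_kB^{-1/2}}\le D/t$, and we place it at position $t$.
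Since also $A_k\le B$, Proposition~\ref{prop:elim} applies with $Z=0$, $\ell_t=\min\{1,D/t\}$ and $B_K=K\openone$.
Using $\log g=h-1$, the monotonicity of $h$, and \eqref{eq:h2},
\begin{equation}
\log\frac{C_*}{\gamma_K}\le\sum_{t=1}^Kh(\ell_t)\le\int_0^Kh\big(\min\{1,D/t\}\big)\,\mathrm dt=D\,\Phi(K/D)\le\frac D2\log\frac{2\pi eK}{D}.
\end{equation}

\paragraph{Step 2 (random order and regularizer).}
Assume (A1), and put $E_k=A_k/R$ and $r=K/R\ge1$.
Then $0\le E_k\le\openone$ and $\sum_kE_k=r\openone$.
Give the clients independent arrival times $u_k$, uniform on $[0,r]$, and order them by arrival.
The times are almost surely distinct.
With $v_j=j^5$, define
\begin{equation}
W(u)=\sum_{k:\,u_k\le u}E_k,\qquad
Z_j=\big(v_{j-1}\openone-W(v_j)\big)_+,\qquad
Z=\sum_{j\ge1:\,v_j\le r}Z_j ,
\end{equation}
where $(\cdot)_+$ is the positive part.
When client $k$ arrives, the operator $B_t$ of Proposition~\ref{prop:elim} equals $Z+W(u_k)$.
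If $v_j\le u_k<v_{j+1}$ with $j\ge2$, then
\begin{equation}
Z+W(u_k)\ge Z_j+W(v_j)\ge v_{j-1}\openone\ge v_{j-1}E_k .
\end{equation}
In all cases $Z+W(u_k)\ge E_k$.
Define $\ell(u)=1$ for $u<v_2$, and $\ell(u)=1/v_{j-1}$ for $v_j\le u<v_{j+1}$ with $j\ge2$.
Proposition~\ref{prop:elim}, with $B_K=r\openone+Z$ and $Rr=K$, gives for every realization with distinct times
\begin{equation}
\Sym(A_1,\dots,A_K)\le\gamma_K\,e^{H}\,T,\qquad
H=\sum_kh\big(\ell(u_k)\big),\qquad T=(\openone+Z/r)^{\otimes K}.
\label{eq:pathwise}
\end{equation}

\paragraph{Step 3 (averaging the logarithm).}
Let $\ket\xi$ be a unit eigenvector of $\Sym(A_1,\dots,A_K)$ with eigenvalue $C_*$.
It does not depend on the arrival times.
Since $\Sym(A_1,\dots,A_K)\ge0$, Eq.~\eqref{eq:pathwise} gives $C_*\ketbra\xi\xi\le\gamma_Ke^HT$.
Conjugating by $T^{-1/2}$ and taking the norm, we obtain $C_*\bra\xi T^{-1}\ket\xi\le\gamma_Ke^H$.
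Jensen's inequality for the spectral measure of $T$ gives $\log\bra\xi T^{-1}\ket\xi\ge-\bra\xi\log T\ket\xi$.
Moreover $\log T=\sum_i\log(\openone+Z^{(i)}/r)\le r^{-1}\sum_iZ^{(i)}$.
Hence
\begin{equation}
\log C_*\le\log\gamma_K+H+\frac1r\sum_{i=1}^K\bra\xi Z^{(i)}\ket\xi .
\end{equation}
The last term is linear in $Z$.
Taking the expectation over the arrival times and using $K/r=R$,
\begin{equation}
\log C_*\le\log\gamma_K+\Ex[H]+R\norm{\Ex[Z]}.
\label{eq:avg}
\end{equation}

\paragraph{Step 4 (the expected regularizer).}
Fix $v\in[1,r]$ and put $\tau=v/r$.
Then $Y=v\openone-W(v)=\sum_k\eta_kE_k$, where the variables $\eta_k=\tau-\mathbf 1[u_k\le v]$ are independent and centered.
Their variance $\sigma^2$ and their fourth moment $m_4$ are both at most $\tau$.
Expanding the fourth power,
\begin{equation}
\Ex[Y^4]=\sigma^4\sum_{k,l}\big(E_k^2E_l^2+E_kE_l^2E_k+E_kE_lE_kE_l\big)+(m_4-3\sigma^4)\sum_kE_k^4 .
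\end{equation}
We have $\sum_kE_k^4\le\sum_kE_k^2\le r\openone$, so each of the first two double sums is at most $r^2\openone$.
The third is at most the second, because
\begin{equation}
\sum_{k,l}\big(E_kE_l^2E_k-E_kE_lE_kE_l\big)=\frac12\sum_{k,l}[E_k,E_l]^\dagger[E_k,E_l]\ge0 .
\end{equation}
Therefore $\Ex[Y^4]\le(3v^2+v)\openone\le4v^2\openone$.

For $v=v_j$ we have $Z_j=(Y-b_j\openone)_+$, where $b_j=v_j-v_{j-1}\ge j^4$.
The scalar inequality $(y-b)_+\le y^4/b^3$, valid for $b>0$ and all real $y$, gives $Z_j\le Y^4/b_j^3$ by functional calculus.
Consequently
\begin{equation}
0\le\Ex[Z]\le\sum_{j\ge1}\frac{4j^{10}}{j^{12}}\,\openone\le7\,\openone .
\label{eq:EZ}
\end{equation}

\paragraph{Step 5 (the expected elimination cost).}
If $v_j\le u<v_{j+1}$, then $j-1>u^{1/5}-2$.
Thus $\ell(u)\le u^{-1}+O(u^{-6/5})$ as $u\to\infty$, and \eqref{eq:h1} gives $h(\ell(u))\le1/(2u)+O(u^{-6/5})$.
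The remainder is integrable at infinity, $h\le1$ everywhere, and the function $\ell(u)$ does not depend on the federation.
There is therefore an absolute constant $c_1$ such that, for all $r\ge1$,
\begin{equation}
\Ex[H]=\frac Kr\int_0^rh\big(\ell(u)\big)\,\mathrm du\le R\Big(\frac12\log r+c_1\Big).
\end{equation}
Inserting this and \eqref{eq:EZ} into \eqref{eq:avg} proves \eqref{eq:mainR} with $c=e^{2c_1+14}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:const}}
\label{app:const}
The operators to be bounded are positive and commute with permutations of the slots.
It is therefore enough to bound their expectation in an arbitrary permutation-invariant state $\omega$ on $K$ slots.
For $j\le K$ define the symmetric multilinear form
\begin{equation}
M(B_1,\dots,B_j)=\Tr\big[\omega\,(B_1\otimes\dots\otimes B_j\otimes\openone^{\otimes(K-j)})\big].
\end{equation}
It is nonnegative on positive arguments.
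For a set $S$ of clients let $A_S$ be the list $(A_k)_{k\in S}$, and let $\mu_j$ be the mean of $M(A_S)$ over all sets of size $j$.
Then $\mu_0=\mu_1=1$ and $\mu_K=\Tr[\omega\Sym(A_1,\dots,A_K)]$.
Put $x=\bar R-1\ge0$.

\paragraph{Step 1 (an exchange identity).}
Fix $1\le i\le K-2$, and put $a=K-i\ge2$.
Draw a uniformly random set $S'$ of size $i-1$.
Then draw distinct clients $k,l$ uniformly from its complement $U$, which has $a+1$ elements.
Write $\varphi(X,Y)=M(X,Y,A_{S'})$ and $\Delta=A_k-A_l$.
The expectations of $\varphi(A_k,A_l)$, $\varphi(A_k,\openone)$ and $\varphi(\openone,\openone)$ are $\mu_{i+1}$, $\mu_i$ and $\mu_{i-1}$.

For $|S|=i$, the identity $\sum_mA_m=K\openone$ gives $KM(A_S)=\sum_mM(A_m,A_S)$.
Separating $m\notin S$ from $m\in S$ and averaging over $S$ yields $K\mu_i=a\mu_{i+1}+i\,\Ex[\varphi(A_k,A_k)]$.
Since $\Ex[\varphi(\Delta,\Delta)]=2\Ex[\varphi(A_k,A_k)]-2\mu_{i+1}$, this is
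\begin{equation}
K(\mu_{i+1}-\mu_i)=-\frac i2\,\Ex[\varphi(\Delta,\Delta)].
\label{eq:exchange}
\end{equation}

\paragraph{Step 2 (a bound on negative correlations).}
Sum $\Delta$ over the $a+1$ slots not occupied by $A_{S'}$.
The square of this sum is positive, and permutation invariance gives $\varphi(\Delta^2,\openone)+a\,\varphi(\Delta,\Delta)\ge0$.
For fixed $U$, let $\bar A$ be the mean of the $A_m$ over $U$.
Using $\bar A^2\ge2\bar A-\openone$,
\begin{equation}
\tfrac12\Ex_{k,l}[\Delta^2]=\frac{a+1}{a}\big(\Ex_k[A_k^2]-\bar A^2\big)\le\frac{a+1}{a}\big(\Ex_k[A_k^2]-2\bar A+\openone\big).
\end{equation}
With $q=Ka^2/(a+1)$, Eq.~\eqref{eq:exchange} therefore implies
\begin{equation}
q(\mu_{i+1}-\mu_i)\le i\,\Ex[\varphi(A_k^2,\openone)]-2i\mu_i+i\mu_{i-1}.
\label{eq:neg}
\end{equation}
The set $S=S'\cup\{k\}$ is uniform of size $i$, and $k$ is uniform in $S$.
From $A_k^2\le R_kA_k$ and $R_mM(A_S)\ge M(A_m,A_S)$,
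\begin{equation}
i\,\Ex[\varphi(A_k^2,\openone)]\le\Ex_S\Big[\Big(K\bar R-\sum_{m\notin S}R_m\Big)M(A_S)\Big]\le K\bar R\mu_i-a\mu_{i+1}.
\label{eq:square}
\end{equation}

\paragraph{Step 3 (the recursion).}
Combining \eqref{eq:neg} and \eqref{eq:square},
\begin{equation}
(q+a)\mu_{i+1}\le(q+K\bar R-2i)\mu_i+i\mu_{i-1}.
\end{equation}
Since $q\ge K(a-1)\ge K$ and $\bar R\ge1$, both coefficients on the right are nonnegative.
Their sum is $q+a+Kx$.
Hence
\begin{equation}
\mu_{i+1}\le\Big(1+\frac{x}{a-1}\Big)\max\{\mu_i,\mu_{i-1}\}.
\end{equation}
By induction, $\mu_{K-f}\le\prod_{b=f}^{K-2}(1+x/b)$ for $1\le f\le K$, where an empty product is $1$.
For $f=0$, the inequality $A_k\le R_k\openone$ gives $M(A_{[K]\setminus\{k\}})\ge\mu_K/R_k$ for each $k$.
Averaging over $k$ and using the convexity of $1/R_k$ gives $\mu_K\le\bar R\mu_{K-1}$.
In all cases
\begin{equation}
\mu_{K-f}\le\bar R\,Q(f),\qquad Q(f)=\prod_{b=f+1}^K\Big(1+\frac xb\Big),\qquad 0\le f\le K .
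\label{eq:mu}
\end{equation}
As $Q(0)\le\exp(x\sum_{b\le K}1/b)\le(eK)^x$, the first claim of the theorem follows.

\paragraph{Step 4 (resampling).}
By multilinearity, the expectation in $\omega$ of the symmetrized product of the operators $(1-\delta)A_k+\delta\openone$ is $\Ex[\mu_{K-f}]$, where $f$ is binomial with parameters $K$ and $\delta$.
If $x=0$, then $Q=1$ and \eqref{eq:resample} follows from \eqref{eq:mu}.
If $x>0$, Euler's beta integral gives $Q(f)=\beta(f)/\beta(K)$ with $\beta(f)=\int_0^1(1-y)^fy^{x-1}\,\mathrm dy$.
Then
\begin{equation}
\Ex[\beta(f)]=\int_0^1(1-\delta y)^Ky^{x-1}\,\mathrm dy=\delta^{-x}\int_0^\delta(1-z)^Kz^{x-1}\,\mathrm dz\le\delta^{-x}\beta(K).
\end{equation}
Thus $\Ex[\mu_{K-f}]\le\bar R\delta^{-x}$, and conjugating by $(\bar J^{1/2})^{\otimes K}$ proves \eqref{eq:resample}.

Under (A3), the operators $J_k'=(J_k-\delta\bar J)/(1-\delta)$ are Choi operators of channels with average $\bar J$.
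Their heterogeneity index is $(\bar R-\delta)/(1-\delta)=1+s$.
Applying \eqref{eq:resample} to them gives \eqref{eq:common}. \hfill$\square$

\section{Proof of Corollary~\ref{cor:miscal}}
\label{app:miscal}
The Kraus operators of a dephased rotation about $P$ lie in the span of $\openone$ and $P$.
On this fixed two-dimensional space its Choi operator is, up to a constant,
\begin{equation}
\chi(\theta)=(1-p)\ketbra{\psi}{\psi}+p\ketbra{\psi^\perp}{\psi^\perp},
\end{equation}
where $\ket\psi$ and $\ket{\psi^\perp}$ are the orthonormal vectorizations of $e^{-\mathrm i\theta P/2}$ and $Pe^{-\mathrm i\theta P/2}$.
They satisfy $\partial_\theta\ket\psi=-\frac{\mathrm i}2\ket{\psi^\perp}$ and $\partial_\theta\ket{\psi^\perp}=-\frac{\mathrm i}2\ket\psi$.
Hence $\partial_\theta\chi$ is off-diagonal in this basis, with entries of modulus $(1-2p)/2$, and
\begin{equation}
\norm{\chi^{-1/2}(\partial_\theta\chi)\chi^{-1/2}}=\frac{1-2p}{2\sqrt{p(1-p)}}\le\frac1{2\sqrt p}.
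\end{equation}
Integrating $\pm\partial_\theta\chi\le\chi/(2\sqrt p)$ gives $\chi(\theta')\le e^{|\theta'-\theta|/(2\sqrt p)}\chi(\theta)$.

Constants in completely positive inequalities multiply under composition and tensor products.
Since $\norm{\bm\alpha_k-\bm\alpha_l}_1\le2a$, we obtain $J_k\le\Gamma J_l$ for all $k$ and $l$.
This holds for each requested $\bm\theta$, and therefore also when $\bm\theta$ is read from a classical input register.
Averaging over $l$ gives $J_k\le\Gamma\bar J$, and averaging over $k$ gives $J_l\ge\bar J/\Gamma$.
Equation~\eqref{eq:common} with $\delta=1/\Gamma$ and $s\le(\Gamma-1)/(1-1/\Gamma)=\Gamma$ completes the proof. \hfill$\square$

\end{document}
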